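# Personalized Multi-tier Federated Learning without Convex Losses: Tight Complexity up to a Sharp Penalty Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized multi-tier federated learning ties device models to team models with a penalty $\lambda$, and team models to a global model with a penalty $\gamma$. The guarantees of Banerjee, Dadras, Yurtsever and Bhuyan need $\gamma>2\lambda>4L_f$, where $L_f$ is the smoothness constant, and inner loops that grow with the number of global rounds. Their linear rate also needs every loss to be strongly convex. We remove these three requirements. For $\rho$-weakly convex losses we assume only $\lambda\gamma/(\lambda+\gamma)>\rho$, and we show that this threshold is sharp. Our method has an accelerated linear rate whenever the global objective is strongly convex, even if device losses are non-convex. Its numbers of global rounds, team rounds and local steps are then optimal up to one logarithm that does not depend on the accuracy. For non-convex objectives and small target accuracy, all three numbers are optimal up to absolute constants. The lower bounds hold for all randomized first-order algorithms with unrestricted messages.

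## 1 Introduction

In multi-tier federated learning (FL), devices talk to team servers, and team servers talk to a global server. Because data differ across devices and teams, it is natural to keep a model at every node. Banerjee et al. [1] couple these models by quadratic penalties. Their method, PerMFL, minimizes the resulting global objective $\phi$ with three nested gradient loops of lengths $T$, $K$ and $L$.

They prove a linear rate for strongly convex losses and a sublinear rate for non-convex losses. Both theorems take $K=\Omega(T)$ and $L=\Omega(K)$, so the lower tiers do far more work than the global rate suggests. Both also need penalties larger than the curvature of the losses, which rules out strong personalization.

We determine how weak the penalties can be and what each tier must then pay. The answer depends on the combined penalty $\sigma=\lambda\gamma/(\lambda+\gamma)$ and on the weak convexity constant $\rho\le L_f$ of the losses. The table compares the dependence on the accuracy $\varepsilon$.

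| Result | Strongly convex | Penalties | Global rounds | Team rounds | Local steps |
|---|---|---|---|---|---|
| [1, Theorem 1] | every loss | $\gamma>2\lambda>4L_f$ | $\log\frac1\varepsilon$ | $\log^2\frac1\varepsilon$ | $\log^3\frac1\varepsilon$ |
| Theorem 1 | only $\phi$ | $\sigma>\rho$ | $\log\frac1\varepsilon$ | $\log\frac1\varepsilon$ | $\log\frac1\varepsilon$ |
| [1, Theorem 2] | nothing | $\gamma>2\lambda>4L_f$ | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ |
| Theorem 2 | nothing | $\sigma>\rho$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

We make three **contributions**.

1. We give a method, S-PerMFL, with an accelerated linear rate under strong convexity of $\phi$ alone. Its inner loops do not depend on the accuracy.

2. We settle the non-convex case. With initial gap $\Delta$ and small $\varepsilon$, reaching $\|\nabla\phi\|\le\varepsilon$ takes $\Theta(\Delta/\varepsilon^2)$ times
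$$\sqrt{\rho\min\{L_f,\sigma\}},\qquad \sqrt{\rho L_f\,\frac{\sigma}{\sigma-\rho}\,\frac{\lambda-\rho}{\lambda+L_f}},\qquad \sqrt{\rho L_f\,\frac{\sigma}{\sigma-\rho}}$$
global rounds, team rounds and local steps, in the worst case over hierarchies. One run attains all three.

3. We prove the lower bounds for randomized algorithms, without a span assumption. They show that the cost of approaching the threshold $\sigma=\rho$ falls entirely on the two lower tiers. At or beyond the threshold, no bound on their work can be independent of the dimension and the number of teams.

## 2 Related Work

**Multi-tier FL.** Lyu, Hanzely and Kolar [2] study a weighted form of the objective of [1] and give an accelerated method, assuming that every loss is strongly convex. Liu et al. [3] analyze a related model with two Moreau envelopes. Their non-convex result needs a penalty above $4L_f$ and bounded gradient diversity, and it retains an error term from the inner problems.

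**Personalized FL.** Dinh, Tran and Nguyen [4] used Moreau envelopes for personalization with two tiers. Hanzely et al. [5] and Sadiev et al. [6] give lower bounds and nearly matching methods for two-tier and decentralized versions. These results concern strongly convex losses and algorithms that obey a span condition.

**Techniques.** Our inner solver is accelerated gradient sliding [7] in the recursive form of Kovalev and Borodich [8]. We prove the variant we need, which has a proximal term. For strongly convex losses, Theorem 1 is a routine consequence of sliding; the new content is the case of non-convex losses. The outer loop is a proximal scheme in the style of [9, 10].

The lower bounds use the chains of Nesterov [11] and Carmon et al. [12]. Zhou and Gu [13] applied the latter to weakly convex problems. Inserting inner chains into an outer chain comes from minimax lower bounds [14, 15]. Wu et al. [16] treat randomized minimax algorithms up to logarithms, and they also separate the accuracy needed for descent from that needed at the output. Alternating the edges of a chain between machines is due to Arjevani and Shamir [17]. Flattening terms near zero to handle randomized algorithms is due to Woodworth and Srebro [18].

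**Motivation.** The minimax constructions do not apply directly here. The global model has the same coordinates as the device models, so the server can move along the inner chains too. Also, the envelopes amplify negative curvature, which can make $\phi$ unbounded below. On the algorithmic side, near the threshold a nearly optimal inner solution can give a poor estimate of $\nabla\phi$. Our construction and output rule address these points.

## 3 S-PerMFL

### 3.1 Teams and cost model

There are $M$ teams. Team $i$ has $N_i$ devices, and device $(i,j)$ has first-order oracle access to a loss $f_{i,j}:\mathbb R^d\to\mathbb R$. An algorithm uses three operations.

- In a *local step*, each device evaluates its loss and gradient at one point.
- In a *team round*, each team server and its devices pool everything they know.
- In a *global round*, the global server and the team servers pool everything they know.

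All nodes share a random seed. A query is any measurable function of the device's knowledge, and the output is any measurable function of all knowledge. The order of operations may be adaptive and is public.

The *cost* of an algorithm is a triple $(R_{\rm glob},R_{\rm team},R_{\rm loc})$ of finite upper bounds on the numbers of operations, valid in every dimension. We compare costs coordinatewise. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide absolute constants. Our own method sends one vector in each direction per link and round.

### 3.2 S-PerMFL formulation

For $\lambda,\gamma>0$, the problem of [1] is
$$\min_{x,\,w,\,\theta}\ \frac1M\sum_{i=1}^M\frac1{N_i}\sum_{j=1}^{N_i}\Big(f_{i,j}(\theta_{i,j})+\frac\lambda2\|\theta_{i,j}-w_i\|^2+\frac\gamma2\|w_i-x\|^2\Big).\tag{1}$$
Write $\tilde g^\tau(x)=\min_u\{g(u)+\frac\tau2\|u-x\|^2\}$ for the Moreau envelope. Minimizing (1) over $w$ and $\theta$ gives
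$$\phi=\frac1M\sum_i\tilde F_i^\gamma,\qquad F_i=\frac1{N_i}\sum_j\tilde f_{i,j}^\lambda,\qquad \phi^*:=\inf\phi .$$

A differentiable function $g$ has *curvature in* $[a,b]$ if $g-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-g$ are convex. Put $a\parallel b=ab/(a+b)$ and $\sigma=\lambda\parallel\gamma$.

**Assumption 1.** Every loss has curvature in $[\mu_f,L_f]$, where $-L_f\le\mu_f<L_f$ and $\rho:=\max\{0,-\mu_f\}<\sigma$.

Note that $\mu_f$ may be negative. We use the constants
$$L_\phi=L_f\parallel\sigma,\qquad m=\mu_f\parallel\sigma,\qquad \rho_\phi=\max\{0,-m\}=\frac{\rho\sigma}{\sigma-\rho},$$
$$\kappa_{\rm dev}=\frac{\lambda+L_f}{\lambda+\mu_f},\qquad \kappa_{\rm team}=\frac{\gamma+(L_f\parallel\lambda)}{\gamma+(\mu_f\parallel\lambda)}=\frac1{\kappa_{\rm dev}}\cdot\frac{\sigma+L_f}{\sigma+\mu_f}.$$
The last two are the condition numbers of the device and team subproblems. Note that $\rho\le\min\{L_f,\sigma\}\le2L_\phi$. Our bounds are stated as multiples of
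$$\boldsymbol\pi=\big(1,\ \sqrt{\kappa_{\rm team}},\ \sqrt{\kappa_{\rm team}\kappa_{\rm dev}}\big).$$

Give arrays $\theta=(\theta_{i,j})$ the norm $\|\theta\|^2=\frac1M\sum_i\frac1{N_i}\sum_j\|\theta_{i,j}\|^2$, and identify $x\in\mathbb R^d$ with the constant array. Let $f(\theta)$ be the average of the $f_{i,j}(\theta_{i,j})$ with the same weights. Let $P$ replace each entry by its team mean, and let $Q$ replace each entry by the mean of the team means. Both are orthogonal projections, and $PQ=QP=Q$. Define
$$\Phi(\theta)=f(\theta)+\frac\lambda2\|(I-P)\theta\|^2+\frac\sigma2\|(P-Q)\theta\|^2,$$
$$\Phi_{r,y}(\theta)=\Phi(\theta)+\frac r2\|Q\theta-y\|^2,\qquad \psi_r(y)=\min_\theta\Phi_{r,y}(\theta).$$

The best team models in (1) are $w=(\lambda P\theta+\gamma x)/(\lambda+\gamma)$, and substituting them gives $\Phi_{\sigma,x}(\theta)$. Hence $\phi=\psi_\sigma$ and $\inf\Phi=\phi^*$. As in [1], all models start at $x^0$. We are given a bound $\Delta\ge f(x^0)-\phi^*$ on the initial gap in (1).

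**Device-level and team-level updates.** Lemma 3 builds a routine $\mathrm{Halve}_{r,y}$. It halves both the optimality gap in $\Phi_{r,y}$ and the distance to its minimizer. It applies $\nabla f$, $P$ and $Q$ at three different frequencies.

**Server-level updates.** The server averages the device models and extrapolates. Unlike in PerMFL, devices keep their models between iterations.

**Synthesis.**

> **Algorithm 1 (S-PerMFL).** Input: $x^0,r,\zeta,J,T$. Set $\theta^0=y^0=x^0$.
>
> For $t=0,\dots,T-1$:
> 1. Obtain $\theta^{t+1}$ by applying $\mathrm{Halve}_{r,y^t}$ to $\theta^t$, $J$ times.
> 2. Set $x^{t+1}=Q\theta^{t+1}$ and $y^{t+1}=x^{t+1}+\zeta(x^{t+1}-x^t)$.
>
> *Strongly convex output:* $x^T$.
>
> *Non-convex output:* Draw $t$ uniformly from $\{0,\dots,T-1\}$. Obtain $\theta'$ by applying $\mathrm{Halve}_{2r,x^t}$ to $\theta^t$, $J_0$ times. Return $x^{\rm out}=Q\theta'+\frac{2r}\sigma(x^t-Q\theta')$.

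### 3.3 Convergence guarantees

Assumption 1 is in force in all three theorems.

**Theorem 1 (Strongly convex).** *Suppose that $\phi$ is $\mu$-strongly convex, with minimizer $x^*$. Set*
$$r=\min\{\sigma,2\max\{\rho,\mu\}\},\quad \alpha=\Big(1+\frac r\mu\Big)^{-1/2},\quad \zeta=\frac{1-\alpha}{1+\alpha},\quad J=\Big\lceil\log_2\Big(\frac{24}{\alpha^2}\Big(1+\frac r{r+\mu_f}\Big)\Big)\Big\rceil .$$
*Then for every $T$,*
$$\|x^T-x^*\|^2\le\frac{8\Delta}\mu\,e^{-\alpha T/2}.$$
*For $\varepsilon\le\frac12$, reaching $\|x^T-x^*\|^2\le\varepsilon\Delta/\mu$ costs*
$$O\Big(\chi\sqrt{L_\phi/\mu}\,\log\frac1\varepsilon\Big)\,\boldsymbol\pi,\qquad \chi=\log\Big(2+\frac{\rho_\phi}\mu\Big).$$

*Proof sketch.* The server runs an inexact accelerated gradient method on $\psi_r$. Because the devices are warm-started, the inner error decays at the same rate as the outer error. Appendix B has the proof.

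**Theorem 2 (Non-convex).** *Let $\rho>0$ and $\hat\kappa=\frac{L_f\sigma}{\rho(\sigma-\rho)}$. Set $r=\min\{\sigma,2\rho\}$, $\zeta=0$, $J=1$ and $J_0=\lceil\log_2(4\hat\kappa^3)\rceil$. Then*
$$\mathbb E\|\nabla\phi(x^{\rm out})\|^2\le\frac{60\rho\Delta}T .$$
*If $\varepsilon^2\le\rho\Delta/(\sqrt{\hat\kappa}\log_2(2\hat\kappa))$, then reaching $\mathbb E\|\nabla\phi(x^{\rm out})\|^2\le\varepsilon^2/2$ costs*
$$O\big(\sqrt{\rho L_\phi}\,\Delta/\varepsilon^2\big)\,\boldsymbol\pi .$$

*Proof sketch.* One halving per iteration makes the inner gaps sum to at most $2\Delta$. A small inner gap need not make $x^t$ nearly stationary. However, the minimizer of the problem with doubled proximal weight determines a point that is. High inner accuracy is therefore needed only once. Appendix C has the proof.

**Theorem 3 (Lower bounds).** *There is an absolute constant $c_0>0$ with the following property. Let $M\ge8(1+\rho_\phi/L_\phi)$ and let every $N_i$ be even.*

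*(a) Let $0<\mu\le c_0L_\phi$, $\mu\ge m$ and $\varepsilon\le c_0(\mu/L_\phi)^2$. Suppose an algorithm achieves $\|x-x^*\|^2\le\varepsilon\Delta/\mu$ with probability at least $\frac12$ on every instance with $\mu$-strongly convex $\phi$. Then its cost is $\Omega\big(\sqrt{L_\phi/\mu}\,\log\frac1\varepsilon\big)\,\boldsymbol\pi$.*

*(b) Let $\rho>0$ and $\varepsilon^2\le c_0\rho\Delta$. Suppose an algorithm achieves $\|\nabla\phi(x)\|\le\varepsilon$ with probability at least $\frac12$ on every instance. Then its cost is $\Omega\big(\sqrt{\rho L_\phi}\,\Delta/\varepsilon^2\big)\,\boldsymbol\pi$.*

*Proof sketch.* We replace each edge of a classical hard chain by a path. The envelopes turn each path into a well-conditioned coupling in $\phi$, but the devices must still discover it one coordinate at a time. Consecutive paths belong to different teams. A third group of teams cancels the negative curvature. Appendix D has the proof.

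Each coordinate of these lower bounds holds however large the other two budgets are. The condition $\mu\ge m$ loses nothing, since $\phi$ always has curvature at least $m$. By Markov's inequality, Theorem 2 matches part (b). Theorem 1 matches part (a) up to $\chi$, which is constant when $\rho_\phi=O(\mu)$, and in particular for convex losses.

**Corollary 1 (Sharp threshold).** *Consider losses with curvature in $[-\rho,L_f]$, where $\sigma\le\rho\le L_f$, and let $\varepsilon^2\le c_0\sigma\Delta/2$. No number of team rounds, and no number of local steps, suffices for all $M$ and $d$ to reach $\|\nabla\phi\|\le\varepsilon$ with probability $\frac12$. This holds even among instances with smooth $\phi$.*

*Proof.* The class contains the instances of Theorem 3(b) for every $\rho'\in[\sigma/2,\sigma)$. Since $\lambda>\sigma$, we have $\kappa_{\rm team}\to\infty$ as $\rho'\uparrow\sigma$. ∎

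**Remark 1.** The condition $\gamma>2\lambda>4L_f$ of [1] implies $\sigma>\frac43L_f$ and $\kappa_{\rm team}\kappa_{\rm dev}<7$. In the two settings of [1], all three costs are therefore $O(\sqrt{L_f/\mu_f}\log\frac1\varepsilon)$ and $O(L_f\Delta/\varepsilon^2)$, respectively.

**Remark 2.** The gap used in [1] is $\Delta_0=\phi(x^0)-\phi^*\le\Delta$. Our proofs use only $x^0=Q\theta^0$ and $\Phi(\theta^0)-\phi^*\le\Delta$. If $\Delta_0>0$, one can first call $\mathrm{Halve}_{\sigma,x^0}$ a total of $\lceil\log_2(\Delta/\Delta_0)\rceil$ times, at cost $O(1)\boldsymbol\pi$ each. Starting from the result replaces $\Delta$ by $2\Delta_0$.

## 4 Conclusions

The condition $\sigma>\rho$ is exactly what is needed for guarantees that do not depend on the dimension or the number of teams. Throughout this range, S-PerMFL has optimal non-convex complexity at all three tiers, and it converges linearly without convexity of the losses. Two questions remain open: whether the factor $\chi$ is necessary, and what the complexity is with fewer teams than Theorem 3 requires. Like the theorems of [1], ours assume exact gradients and full participation.

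## A Preliminaries and Supporting Lemmas

**Lemma 1 (Envelopes).**

*(i) If $g$ has curvature in $[a,b]$ and $\tau>\max\{0,-a\}$, then $\tilde g^\tau$ has curvature in $[a\parallel\tau,\,b\parallel\tau]$. In particular, each $\tilde F_i^\gamma$ and $\phi$ have curvature in $[m,L_\phi]$.*

*(ii) Let $\rho<r\le\sigma$ and $s=r+\mu_f$. Then $\Phi_{r,y}$ is $s$-strongly convex, its minimizer $\theta_r(y)$ is $(r/s)$-Lipschitz in $y$, and $\nabla\psi_r(y)=r(y-Q\theta_r(y))$.*

*(iii) If in addition $\phi$ is $\mu$-strongly convex, then $\psi_r$ has curvature in $[\mu\parallel r,\,r]$, minimizer $x^*$ and minimum $\phi^*$.*

*Proof.* (i) We have $\tilde g^\tau(x)=\frac\tau2\|x\|^2-(g+\frac\tau2\|\cdot\|^2)^*(\tau x)$. The conjugate has curvature in $[\frac1{b+\tau},\frac1{a+\tau}]$, which gives the first claim. Apply it twice, using
$$\gamma+(\mu_f\parallel\lambda)=\frac{(\lambda+\gamma)(\sigma+\mu_f)}{\lambda+\mu_f}>0,\qquad (a\parallel\lambda)\parallel\gamma=a\parallel\sigma .$$

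(ii) The projections $I-P$, $P-Q$ and $Q$ are mutually orthogonal and sum to $I$. Hence
$$\Phi_{r,y}(\theta)=f(\theta)+\frac r2\|\theta-y\|^2+\frac{\lambda-r}2\|(I-P)\theta\|^2+\frac{\sigma-r}2\|(P-Q)\theta\|^2.\tag{2}$$
This gives strong convexity. The gradient of (2) is $r$-Lipschitz in $y$, so the minimizer is $(r/s)$-Lipschitz.

For $r=\sigma$ we have $\psi_r=\phi$. For $r<\sigma$, define $\tau$ by $\sigma\parallel\tau=r$. Then $\tau>\rho_\phi$, and exchanging minimizations gives $\psi_r=\tilde\phi^\tau$. In both cases $\psi_r$ is differentiable. It touches $y'\mapsto\Phi_{r,y'}(\theta_r(y))$ from below at $y$, which gives the gradient formula.

(iii) The case $r=\sigma$ is immediate. Otherwise apply (i) to $\tilde\phi^\tau$, using $\tau\ge r$ and $L_\phi\le\sigma$. An envelope preserves minimizers and the minimum. ∎

**Lemma 2 (Sliding, after [7, 8]).** *Let $\Psi=q+p_1+\dots+p_n$. Suppose $q$ is $s$-strongly convex, each $p_k$ is convex and $\ell_k$-smooth, and $0<\ell_0\le\ell_1\le\dots\le\ell_n$. Given $z$, one can compute $\bar u$ and $u$ such that for all $v$,*
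$$\Psi(\bar u)+\frac s2\|v-\bar u\|^2\le\Psi(v)+\frac{\ell_0}2\big(\|v-z\|^2-\|v-u\|^2\big).\tag{3}$$
*The computation uses at most $4^k\sqrt{\ell_k/\ell_0}$ gradients of $p_k$, at most $4^n\sqrt{\ell_n/\ell_0}$ proximal steps of $q$, and linear combinations with predetermined coefficients.*

*Proof.* We use induction on $n$. For $n=0$, take $\bar u=u=\arg\min\{q+\frac{\ell_0}2\|\cdot-z\|^2\}$.

For $n\ge1$, let $N=\lceil\sqrt{8\ell_1/\ell_0}\rceil\le4\sqrt{\ell_1/\ell_0}$. Define $\alpha_k\in(0,1]$ by $\alpha_1=1$ and $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2$, so that $\alpha_k\le2/(k+1)$. Start from $\bar u_0=u_0=z$.

At step $k=1,\dots,N$, write $\alpha=\alpha_k$, $v_\alpha=(1-\alpha)\bar u_{k-1}+\alpha v$ and $y=(1-\alpha)\bar u_{k-1}+\alpha u_{k-1}$. Define
$$\Psi_k(v)=\Big[q(v)+\langle\nabla p_1(y),v\rangle+\frac{\alpha\ell_1}2\|v-u_{k-1}\|^2\Big]+\sum_{j\ge2}\frac1\alpha\,p_j(v_\alpha).$$
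The bracket is $(s+\alpha\ell_1)$-strongly convex, and its proximal steps are proximal steps of $q$. The other terms are convex and $\alpha\ell_j$-smooth. Apply the induction hypothesis to $\Psi_k$ from the point $u_{k-1}$, with $\alpha\ell_1$ in place of $\ell_0$. Call the resulting pair $(a,b)$, and set $\bar u_k=a_\alpha$ and $u_k=(a+b)/2$.

Since $v_\alpha-y=\alpha(v-u_{k-1})$, the function $\alpha\Psi_k(v)$ differs by a constant from
$$(1-\alpha)q(\bar u_{k-1})+\alpha q(v)+p_1(y)+\langle\nabla p_1(y),v_\alpha-y\rangle+\frac{\ell_1}2\|v_\alpha-y\|^2+\sum_{j\ge2}p_j(v_\alpha).$$
This expression is at least $\Psi(v_\alpha)$. It is at most $(1-\alpha)\Psi(\bar u_{k-1})+\alpha\Psi(v)+\frac{\alpha^2\ell_1}2\|v-u_{k-1}\|^2$. Multiplying (3) for $\Psi_k$ by $\alpha$ therefore gives
$$\Psi(\bar u_k)+\frac{\alpha s}2\|v-a\|^2\le(1-\alpha)\Psi(\bar u_{k-1})+\alpha\Psi(v)+\alpha^2\ell_1\big(\|v-u_{k-1}\|^2-\|v-u_k\|^2\big).$$

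Put $e_k=\Psi(\bar u_k)-\Psi(v)+\frac s2\|v-\bar u_k\|^2$. By convexity of the squared norm,
$$e_k\le(1-\alpha_k)e_{k-1}+\alpha_k^2\ell_1\big(\|v-u_{k-1}\|^2-\|v-u_k\|^2\big).$$
Divide by $\alpha_k^2$ and sum to get $e_N\le\alpha_N^2\ell_1(\|v-z\|^2-\|v-u_N\|^2)$. With $\omega=2\alpha_N^2\ell_1/\ell_0\le1$, the points $\bar u=\bar u_N$ and $u=(1-\omega)z+\omega u_N$ satisfy (3). The counts follow by multiplying the inductive counts by $N$. ∎

**Lemma 3 (Halve).** *Let $r>0$ satisfy $\min\{\sigma,2\rho\}\le r\le\sigma$, and let $s=r+\mu_f$. Then*
$$s\ge\frac{r(\sigma+\mu_f)}{2\sigma}.\tag{4}$$
*There is a routine $\mathrm{Halve}_{r,y}$ of cost $O(1+\sqrt{L_\phi/r})\,\boldsymbol\pi$ that at least halves both the optimality gap in $\Phi_{r,y}$ and the distance to its minimizer. There is such a routine $\mathrm{Halve}_{2r,y}$ for $\Phi_{2r,y}$ with $O(1+\sqrt{L_f/s})$ operations of each kind.*

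*Proof.* Inequality (4) is clear if $r=\sigma$ or $\mu_f\ge0$. Otherwise $r\ge2\rho$, so $s\ge r/2$, and it holds again.

Put $A=L_f-\mu_f\le2L_f$. Split (2) into the $s$-strongly convex quadratic $q=\frac{\mu_f}2\|\theta\|^2+\frac r2\|\theta-y\|^2$ and three convex terms:

| Term | Smoothness bound |
|---|---|
| $f(\theta)-\frac{\mu_f}2\lVert\theta\rVert^2$ | $\ell_D=\max\{A,s\}$ |
| $\frac{\lambda-r}2\lVert(I-P)\theta\rVert^2$ | $\ell_T=\max\{\lambda-r,s\}$ |
| $\frac{\sigma-r}2\lVert(P-Q)\theta\rVert^2$ | $\ell_G=\max\{\sigma-r,s\}\le\ell_T$ |

Move into $q$ each penalty whose bound exceeds $\ell_D$. Apply Lemma 2 to the remaining terms in increasing order, with $\ell_0=s/2$. At $v=\theta_r(y)$, inequality (3) reads
$$\Phi_{r,y}(\bar u)-\psi_r(y)+\frac s2\|\bar u-v\|^2\le\frac s4\|z-v\|^2 .$$
By strong convexity, this gives both halvings.

Applying $P$ takes one team round. Applying $Q$ takes one global round and two team rounds. A proximal step of $q$ needs $P$ only if some penalty was moved, and it needs $Q$ only if the last one was moved. So the three costs are
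$$O\Big(\sqrt{\min\{\ell_G,\ell_D\}/s}\Big),\qquad O\Big(\sqrt{\min\{\ell_T,\ell_D\}/s}\Big),\qquad O\Big(\sqrt{\ell_D/s}\Big).$$
For $\tau\in\{\sigma,\lambda\}$ we have $\min\{\tau-r,A\}\le\min\{\tau+\mu_f,A\}\le2A\frac{\tau+\mu_f}{\tau+L_f}$. With (4), this gives
$$\frac{\min\{\sigma-r,A\}}s\le\frac{8L_\phi}r,\qquad \frac{\min\{\lambda-r,A\}}s\le\frac{8L_\phi\kappa_{\rm team}}r,\qquad \frac As\le\frac{4L_\phi\kappa_{\rm team}\kappa_{\rm dev}}r .$$
The stated cost follows.

For $\Phi_{2r,y}$, put everything except $f-\frac{\mu_f}2\|\cdot\|^2$ into $q$. This $q$ is $s$-strongly convex, and its proximal step needs one application each of $P$ and $Q$. ∎

## B Convergence of S-PerMFL (strongly convex case)

Write $\psi=\psi_r$ and $s=r+\mu_f$. Since $\mu\le L_\phi<\sigma$ and $\rho\le2L_\phi$, we have $\mu\le r\le4L_\phi$. By Lemma 1, $\psi$ has curvature in $[\alpha^2r,r]$.

Set $v^0=x^0$ and $v^{t+1}=x^t+(x^{t+1}-x^t)/\alpha$, so that $y^t=(x^t+\alpha v^t)/(1+\alpha)$. Define
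$$W_t^2=\frac2r\big(\psi(x^t)-\phi^*\big)+\alpha^2\|v^t-x^*\|^2,\qquad d_t=\|\theta^t-\theta_r(y^t)\|.$$
The points $x^t$ and $v^t$, and hence $y^t$, lie within $W_t/\alpha$ of $x^*$.

### B.1 Server-level convergence

First consider an exact step, as in [11]. Drop the index $t$, and put $g=\nabla\psi(y)$ and $x^+=y-g/r$. Then $v^+=(1-\alpha)v+\alpha y-g/(\alpha r)$. We have
$$\psi(x^+)\le\psi(y)-\frac{\|g\|^2}{2r},\qquad \alpha\big((1-\alpha)v+\alpha y-x^*\big)=y-(1-\alpha)x-\alpha x^*.$$
Expanding $\|v^+-x^*\|^2$ gives
$$\frac r2W_+^2\le\psi(y)-\phi^*+\langle g,(1-\alpha)x+\alpha x^*-y\rangle+\frac{\alpha^2r}2\big((1-\alpha)\|v-x^*\|^2+\alpha\|y-x^*\|^2\big).$$
By convexity between $y$ and $x$, and strong convexity between $y$ and $x^*$, the right side is at most $(1-\alpha)\frac r2W^2$.

The exact step is $x^+=Q\theta_r(y^t)$, so the actual iterate is within $2^{-J}d_t$ of it. The function $\sqrt{2(\psi-\phi^*)/r}$ is 1-Lipschitz, because $\|\nabla\psi\|^2\le2r(\psi-\phi^*)$. The quantity $\alpha\|v^{t+1}-x^*\|$ is also 1-Lipschitz in $x^{t+1}$. Hence
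$$W_{t+1}\le(1-\alpha/2)W_t+\sqrt2\,2^{-J}d_t.\tag{5}$$

### B.2 Device-level convergence

By Lemmas 1 and 3,
$$d_{t+1}\le2^{-J}d_t+\frac rs\|y^{t+1}-y^t\|\le2^{-J}d_t+\frac r{s\alpha}(W_t+W_{t+1}).\tag{6}$$

### B.3 Combining the bounds

Let $B=2\sqrt{\Delta/r}$, $\Gamma=4(1+r/s)/\alpha$ and $\omega=1-\alpha/4\ge\frac34$. We claim that $W_t\le B\omega^t$ and $d_t\le\Gamma B\omega^t$.

At $t=0$ we have $\phi^*\le\psi(x^0)\le\Phi_{r,x^0}(\theta^0)\le\phi^*+\Delta$. So $W_0^2\le4\Delta/r$ and $d_0^2\le2\Delta/s\le\Gamma^2B^2$.

Suppose the claim holds at $t$. The choice of $J$ gives $2^{-J}\Gamma\le\alpha/6$, so (5) yields $W_{t+1}\le B\omega^{t+1}$. Then (6) yields $d_{t+1}\le(\frac14+\frac12)\Gamma B\omega^t\le\Gamma B\omega^{t+1}$. This proves the claim. Therefore
$$\|x^T-x^*\|^2\le\frac{B^2\omega^{2T}}{\alpha^2}=4\Delta\Big(\frac1r+\frac1\mu\Big)\omega^{2T}\le\frac{8\Delta}\mu e^{-\alpha T/2}.$$

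It suffices to take $T=O(\sqrt{r/\mu}\log\frac1\varepsilon)$. Each iteration costs $O(J\sqrt{L_\phi/r})\,\boldsymbol\pi$. Finally, $\alpha^{-2}\le3+2\rho_\phi/\mu$, and (4) gives $r/s\le2(1+\rho_\phi/\sigma)\le2(1+\rho_\phi/\mu)$. Thus $J=O(\chi)$, which proves Theorem 1. ∎

## C Convergence of S-PerMFL (non-convex case)

### C.1 Server-level convergence

Here $y^t=x^t=Q\theta^t$, so $E_t=\Phi(\theta^t)-\psi_r(x^t)$ is the optimality gap of $\theta^t$ in $\Phi_{r,x^t}$. By Lemma 3,
$$\Phi(\theta^{t+1})\le\Phi_{r,x^t}(\theta^{t+1})\le\Phi(\theta^t)-E_t/2,\qquad\text{so}\qquad \sum_{t<T}E_t\le2\Delta.\tag{7}$$

### C.2 From a small gap to a small gradient

**Lemma 4.** *Let $x=Q\theta$ and $E=\Phi(\theta)-\psi_r(x)$. Let $\hat\theta$ minimize $\Phi_{2r,x}$, and put $\hat x=Q\hat\theta+\frac{2r}\sigma(x-Q\hat\theta)$. Then $\|\nabla\phi(\hat x)\|^2\le8rE$.*

*Proof.* We have
$$\psi_r(x)+\frac r2\|Q\hat\theta-x\|^2\le\Phi_{2r,x}(\hat\theta)\le\Phi_{2r,x}(\theta)=\psi_r(x)+E.\tag{8}$$
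So $\|Q\hat\theta-x\|^2\le2E/r$. Optimality of $\hat\theta$ gives
$$\nabla\Phi(\hat\theta)=2r(x-Q\hat\theta)=\sigma(\hat x-Q\hat\theta).$$
Thus $\hat\theta$ is a stationary point of the strongly convex function $\Phi_{\sigma,\hat x}$, and so $\hat\theta=\theta_\sigma(\hat x)$. By Lemma 1, $\nabla\phi(\hat x)=2r(x-Q\hat\theta)$. ∎

### C.3 Combining the bounds

Apply Lemma 4 to $\theta^t$, where $t$ is the sampled index. By (8), the gap of $\theta^t$ in $\Phi_{2r,x^t}$ is at most $E_t$. Since $|1-2r/\sigma|\le1$,
$$\|x^{\rm out}-\hat x\|^2\le\|\theta'-\hat\theta\|^2\le2^{1-J_0}E_t/s .$$
The Lipschitz constant of $\nabla\phi$ is at most $\max\{L_\phi,\rho_\phi\}\le r\hat\kappa$, and (4) gives $s\ge r/(2\hat\kappa)$. Hence
$$\|\nabla\phi(x^{\rm out})-\nabla\phi(\hat x)\|^2\le4\hat\kappa^3\,2^{-J_0}\,rE_t\le rE_t .$$
It follows that $\|\nabla\phi(x^{\rm out})\|^2\le(\sqrt8+1)^2rE_t\le30\rho E_t$. Averaging over $t$ and using (7) proves the rate.

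Take $T=\lceil120\rho\Delta/\varepsilon^2\rceil$. Since $\rho\le r\le4L_\phi$, the loop costs $O(T\sqrt{L_\phi/\rho})\,\boldsymbol\pi$. By (4), $L_f/s\le2\hat\kappa$, so the output stage uses $O(\sqrt{\hat\kappa}\log(2\hat\kappa))$ operations. The condition on $\varepsilon$ makes this $O(T)$. This proves Theorem 2. ∎

## D Lower Bounds

We may take $x^0=0$. Write $\ell=L_\phi$ and $A=L_f-\mu_f$. In both parts of Theorem 3, $m\le\ell/2$.

We build two versions of the instance. The *split* version has $\kappa=\kappa_{\rm team}$, and the *unsplit* version has $\kappa=\kappa_{\rm team}\kappa_{\rm dev}$. Put $n=\lfloor\sqrt\kappa\rfloor\ge1$.

### D.1 One link

Index $\mathbb R^{n+2}$ by $0,\dots,n+1$, and let $v=(1,n^{-1/2},\dots,n^{-1/2},1)$, so that $\|v\|^2=3$. For $1\le j\le n+1$, let the *edge* $b_j$ be a unit vector supported on $\{j-1,j\}$ and orthogonal to $v$. Define
$$D=\frac12\sum_jb_jb_j^\top,\qquad H=\kappa D\,\big(I+(\kappa-1)D\big)^{-1}.$$
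Edges of equal parity are orthonormal, so $0\preceq D\preceq I$.

**Lemma 5.** *We have $Hv=0$, and the other eigenvalues of $H$ lie in $[\frac1{25},1]$. For $z=(\xi,y,\xi')$ with $y\in\mathbb R^n$, and $0\le\tau\le\frac1{25}$,*
$$\min_y\{z^\top Hz+\tau\|y\|^2\}=c(\xi-\xi')^2+c'(\xi^2+\xi'^2),$$
*where $\frac1{100}\le c\le\frac12$ and $0\le c'\le\frac\tau2$. The minimizer is a linear function of $(\xi,\xi')$ with operator norm at most $38$.*

*Proof.* Write $z_j=v_jt_j$. Then
$$\langle b_j,z\rangle^2=\frac{v_j^2v_{j-1}^2}{v_j^2+v_{j-1}^2}(t_j-t_{j-1})^2\ge\frac{(t_j-t_{j-1})^2}{2n}.$$
By Cauchy–Schwarz, $\|z-t_0v\|^2\le3(n+1)\sum_j(t_j-t_{j-1})^2\le24n^2\,z^\top Dz$. So the eigenvalues of $D$ on $v^\perp$ are at least $1/(24\kappa)$, and those of $H$ are at least $\frac1{25}$.

The minimum is a quadratic form in $(\xi,\xi')$. It is symmetric in the two variables, by reversing the coordinates, so it has the stated shape. At $(1,1)$, testing $z=v$ gives $0\le2c'\le\tau$. At $(1,-1)$, every $z$ has squared distance at least $2$ from $\mathbb Rv$, and $y=0$ gives a value at most $2$. Hence $\frac2{25}\le4c+2c'\le2$, and the bounds on $c$ follow.

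If $\xi=\xi'=0$, the squared distance from $z$ to $\mathbb Rv$ is at least $\frac23\|y\|^2$. So the $y$-block of $H$ is at least $\frac2{75}I$. Since $\|H\|\le1$, the minimizing map has norm at most $38$. ∎

### D.2 The instance

Join $S$ links end to end. Link $k$ occupies coordinates $(k-1)(n+1),\dots,k(n+1)$ of $z\in\mathbb R^d$, and we denote this block by $z_{[k]}$. Number the edges $b_j$ consecutively along the chain. The *junctions* are $\xi_k=z_{k(n+1)}$ for $0\le k\le S$. The other chain coordinates are *interior*. The remaining coordinates of $\mathbb R^d$ are *padding*.

Put
$$p=\frac1M\Big\lfloor\frac{M\ell}{8(\ell-m)}\Big\rfloor\le\frac14,\qquad h=p(\ell-m).$$
The bound on $M$ gives $\ell/16\le h\le\ell/8$. Assign the odd links to each of $pM$ teams, and the even links to each of another $pM$ teams. The remaining teams are *anchors*.

**Link teams.** Let $E$ index the edges of the team's links. In the unsplit version, every device of the team has the loss
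$$\frac{\mu_f}2\|z\|^2+\frac A4\sum_{j\in E}\langle b_j,z\rangle^2 .$$
In the split version, half of the devices have the loss
$$\frac{\mu_f}2\|z\|^2+\frac A2\sum_{j\in E,\ j\text{ odd}}\langle b_j,z\rangle^2,$$
and the other half have the same loss with even $j$. All these losses have curvature in $[\mu_f,L_f]$.

To compute the envelopes, use the identity
$$\big(a+(b-a)t\big)\parallel\tau=(a\parallel\tau)+\big((b\parallel\tau)-(a\parallel\tau)\big)\frac{\kappa t}{1+(\kappa-1)t},\qquad \kappa=\frac{b+\tau}{a+\tau},$$
at the eigenvalues $t$ of $D_E=\frac12\sum_{j\in E}b_jb_j^\top$. In the unsplit version, $\tilde F_i^\gamma$ is the $\sigma$-envelope of the common loss, and we take $(a,b,\tau)=(\mu_f,L_f,\sigma)$. In the split version we take $(a,b,\tau)=(\mu_f\parallel\lambda,\,L_f\parallel\lambda,\,\gamma)$. Each device's edges are then orthonormal, so $\nabla^2F_i=aI+(b-a)D_E$. A team's links are disjoint, so in both versions
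$$\tilde F_i^\gamma(z)=\frac m2\|z\|^2+\frac{\ell-m}2\sum_{\text{links }k\text{ of the team}}z_{[k]}^\top Hz_{[k]}.$$

**Anchor teams.** We will choose $C^2$ functions $\Lambda_j:\mathbb R\to\mathbb R$ with
$$m\le\Lambda_j''\le\tfrac34\ell,\qquad \Lambda_0''\le\tfrac18\ell,\qquad \Lambda_j'(0)=0\ \text{ for }j\ge1.\tag{9}$$
On the padding, $\Lambda_j(t)=\ell t^2/4$. Put
$$G_j(t)=\frac{\Lambda_j(t)-pmt^2}{1-2p},\qquad \varphi_j(u)=\max_t\Big\{G_j(t)-\frac\sigma2(t-u)^2\Big\}.$$
By (9) and $2h\le\ell/4$, we have $m\le G_j''\le\ell<\sigma$. The maximizer is determined by the diffeomorphism $u=t-G_j'(t)/\sigma$. It satisfies $\varphi_j'(u)=G_j'(t)$, and so
$$\varphi_j''(u)=\frac{G_j''(t)}{1-G_j''(t)/\sigma}\in[\mu_f,L_f].$$
The same relation shows that $G_j$ is the $\sigma$-envelope of $\varphi_j$. For $j\ge1$ it gives $\varphi_j'(0)=0$ and $\varphi_j(0)=G_j(0)$.

Give every anchor device the loss $\sum_j\varphi_j(z_j)$. Averaging over the teams cancels the terms in $m$:
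$$\phi(z)=\frac h2\sum_{k=1}^Sz_{[k]}^\top Hz_{[k]}+\sum_j\Lambda_j(z_j).\tag{10}$$

Since $-2pm\le\ell/4$, condition (9) gives $G_0''\le\frac34\ell\le\sigma-\frac\ell4$. So $\varphi_0(0)-G_0(0)\le2G_0'(0)^2/\ell$, and
$$f(0)-\phi(0)\le4\Lambda_0'(0)^2/\ell.\tag{11}$$

On the interior coordinates we take $\Lambda_j(t)=h\tau t^2/2$, with $\tau$ chosen below. Let $\bar\phi(\xi)$ be the minimum of $\phi$ over the interior and the padding. With $c$ from Lemma 5, put $\eta=hc\in[\ell/1600,\ell/16]$.

The minimizing interior is $y=Y\xi$, where $\|Y\|\le38\sqrt2$. The difference $\phi-\bar\phi$ is a quadratic form in $y-Y\xi$ and the padding. Hence $\nabla\bar\phi(\xi)=\nabla_\xi\phi(z)+Y^\top\nabla_y\phi(z)$ for every $z$, and
$$\|\nabla\bar\phi(\xi)\|\le54\,\|\nabla\phi(z)\|.\tag{12}$$

### D.3 Choice of the chain

**Part (a).** On the chain take $\Lambda_j(t)=\mu t^2$, except that $\Lambda_0(t)=\mu t^2-at$ with $a>0$. For small $c_0$, condition (9) holds and $\tau=2\mu/h\le\frac1{25}$. By Lemma 5,
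$$\bar\phi(\xi)=\frac\eta2\sum_{k=1}^S(\xi_k-\xi_{k-1})^2+\frac12\sum_{k=0}^S\beta_k\xi_k^2-a\xi_0,\qquad 2\mu\le\beta_k\le4\mu .$$
The minimizer satisfies $\xi_k^*=r_k\xi_{k-1}^*$, where $r_{S+1}=1$ and $1/r_k=2-r_{k+1}+\beta_k/\eta$.

Put $\omega=80\sqrt{\mu/\ell}\le\frac12$, so that $\beta_k/\eta\le\omega^2$. Since $1+\omega+\omega^2\le1/(1-\omega)$, backward induction gives $r_k\in[1-\omega,1]$.

Also $\xi_0^*\ge a/\ell$, because $\nabla^2\phi\preceq\ell I$, and $\phi(0)-\phi^*=a\xi_0^*/2$. With (11) this gives $f(0)-\phi^*\le5\ell(\xi_0^*)^2$.

Take $S=\lfloor\ln(1/\varepsilon)/(8\omega)\rfloor$, and choose $a$ so that $5\ell(\xi_0^*)^2=\Delta/2$. Then $(1-\omega)^{2S}\ge\sqrt\varepsilon$. For small $c_0$ we get $S\ge4$ and
$$(\xi_S^*)^2\ge\frac{\sqrt\varepsilon\,\Delta}{10\ell}\ge\frac{4\varepsilon\Delta}\mu.\tag{13}$$

**Part (b).** We use the following result of Carmon et al. [12, Lemmas 2 and 3, with $r=1$].

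> Let $\Upsilon(x)=120\int_1^x\frac{t^2(t-1)}{1+t^2}\,dt$. Then $\Upsilon\ge0$ and $\Upsilon(0)\le10$. For $0<\nu\le1$, the function
> $$C_\nu(\xi)=\frac{\sqrt\nu}2(\xi_0-1)^2+\frac12\sum_{k=1}^S(\xi_k-\xi_{k-1})^2+\nu\sum_{k=0}^{S-1}\Upsilon(\xi_k)$$
> satisfies $\|\nabla C_\nu(\xi)\|>\nu^{3/4}/4$ whenever $\xi_{S-1}=\xi_S=0$.

From $\Upsilon'(t)=120\big(t-1-\frac{t-1}{1+t^2}\big)$ we also see that $\Upsilon'(0)=0$, that $|\Upsilon''|\le300$, and that $\Upsilon'(t)-120t$ is bounded.

Set $\tau=0$, $\nu=\rho/(600\ell)\le\frac1{300}$ and $a=432\varepsilon/(\eta\nu^{3/4})$. At junctions $0,\dots,S-1$ take $\Lambda_j(t)=\eta a^2\nu\,\Upsilon(t/a)$, and add $\frac12\eta\sqrt\nu\,(t-a)^2$ at junction $0$. At junction $S$ take $\Lambda_j=0$.

These functions have second derivatives in $[-\rho,\ell/8]$, and $m\le-\rho$, so (9) holds. Moreover $\bar\phi(\xi)=\eta a^2C_\nu(\xi/a)$. By (12),
$$\|\nabla\phi(z)\|\ge2\varepsilon\quad\text{whenever }\xi_{S-1}=\xi_S=0.\tag{14}$$
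Since $\phi\ge0$, inequality (11) gives
$$f(0)-\phi^*\le\eta a^2\big(\sqrt\nu+10\nu S\big)=O\Big(\frac{\varepsilon^2}\rho+\frac{S\varepsilon^2}{\sqrt{\rho\ell}}\Big).$$
For small $c_0$, this is at most $\Delta/2$ for some $S\ge4$ with $S=\Omega(\sqrt{\rho\ell}\,\Delta/\varepsilon^2)$.

**Growth.** In both parts, $\nabla\phi(z)-Bz$ is bounded for a positive definite matrix $B$. Indeed, on the chain the first sum in (10) vanishes only along a line whose nonzero points have $z_0\ne0$, and the quadratic part of $\Lambda_0$ is positive. Neither the bound nor the least eigenvalue of $B$ depends on $d$ once padding is present.

### D.4 Flattening the losses

Now fix all the parameters above. In this subsection, $O(\cdot)$ and $o(1)$ refer to $\delta\to0$. They may depend on those parameters, but not on $d$ or $z$. Write $\|z\|_+=\sqrt{1+\|z\|^2}$.

Up to an additive constant, which affects nothing below, each loss has the form
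$$g(z)=\frac{c_g}2\|z\|^2+l_gz_0+\sum_eW_e(\langle e,z\rangle).$$
Here each $e$ is an edge or a coordinate vector of the chain. Each $W_e$ is $C^2$, has bounded second derivative, and satisfies $W_e(0)=W_e'(0)=0$. For an anchor, $c_g$ is the constant value of $\varphi_j''$ on the padding.

Call $c_gI+\sum_e\omega_eee^\top$ a *model Hessian* of $g$ if each $\omega_e$ is zero or a value of $W_e''$. By construction, model Hessians have spectrum in $[\mu_f,L_f]$.

Let $g_\delta$ be obtained from $g$ by replacing each $\langle e,z\rangle$ with
$$t_e(z)=\operatorname{sign}\langle e,z\rangle\cdot\max\{0,\ |\langle e,z\rangle|-\delta\|z\|_+\}.$$
The flat region widens with $\|z\|$, which lets us allow unbounded queries.

Since $W_e'(0)=0$, the function $g_\delta$ has a locally Lipschitz gradient. We have $|W_e'(t_e)|=O(\|z\|)$. The gradient of $\|\cdot\|_+$ has norm at most $1$, and its Hessian has norm at most $1/\|z\|_+$. By the chain rule, $\nabla^2g_\delta$ is therefore within $O(\delta)$ of a model Hessian almost everywhere. So for small $\delta$,
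$$g^\delta=(1-\sqrt\delta)\,g_\delta+\sqrt\delta\,\frac{\mu_f+L_f}4\|z\|^2$$
has curvature in $[\mu_f,L_f]$. Let $\phi^\delta$ be the global objective for the losses $g^\delta$.

**Lemma 6.** *For some $\delta>0$ independent of $d$, the flattened instance has initial gap at most $\Delta$, and in part (a) $\phi^\delta$ is $\mu$-strongly convex. Moreover, no point $z$ with $|\xi_{S-1}|,|\xi_S|\le\delta\|z\|_+$ meets the accuracy required in Theorem 3.*

*Proof.* We have $|g^\delta-g|=o(1)\|z\|_+^2$ and $\|\nabla g^\delta-\nabla g\|=o(1)\|z\|_+$. For both instances, $\Phi_{\sigma,z}$ is $(\sigma+\mu_f)$-strongly convex. The original minimizer has norm $O(\|z\|_+)$, so the two minimizers differ by $o(1)\|z\|_+$. By Lemma 1,
$$|\phi^\delta(z)-\phi(z)|=o(1)\|z\|_+^2,\qquad \|\nabla\phi^\delta(z)-\nabla\phi(z)\|=o(1)\|z\|_+.\tag{15}$$
Since $\phi$ grows quadratically, $\inf\phi^\delta\ge\phi^*-o(1)$. The initial gap is thus at most $\Delta/2+o(1)$.

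*Part (a).* The link teams still have envelopes with curvature at least $m$. Every $\Lambda_j''$ is at least $2\mu$. An anchor's model Hessians are diagonal, with entries among the values of the $\varphi_j''$. By Lemma 1, the anchor envelopes therefore have curvature at least $\frac{2\mu-2pm}{1-2p}-o(1)$. So $\phi^\delta$ has curvature at least $2\mu-o(1)\ge\mu$.

By (15), the minimizer moves by $o(1)$. An accurate point $z$ is therefore bounded, and by (13) it has $\xi_S\ge\sqrt{\varepsilon\Delta/\mu}-o(1)$. For small $\delta$, this exceeds $\delta\|z\|_+$.

*Part (b).* Let $z'$ be $z$ with its last two junctions set to zero, so that $\|z-z'\|\le2\delta\|z\|_+$. By (14) and the growth of $\nabla\phi$, we have $\|z'\|_+=O(\|\nabla\phi(z')\|)$. Smoothness of $\phi$ and (15) now give
$$\|\nabla\phi^\delta(z)\|\ge(1-o(1))\|\nabla\phi(z')\|>\varepsilon .\qquad ∎$$

### D.5 Combining the bounds

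Fix this $\delta$. Replace each loss by $g^\delta(U^\top z)$, where $U$ is a uniformly random orthogonal matrix with columns $u_0,u_1,\dots$. Lemma 6 applies in the coordinates $U^\top z$.

Fix one order of operations within the budget. Assign an *index* to every node as follows.

- All indices start at $0$.
- In a local step, a device with index $j$ moves to $j+1$ if its loss contains the edge $b_{j+1}$. Otherwise it stays at $j$.
- Nodes that pool their knowledge take the largest of their indices.

Consider a *truncated run*. In it, a device with index $j$ receives answers from its loss with every term $W_e$ deleted for which $e$ is supported on coordinates above $j$. By induction, the knowledge of a node with index $j$ is a function of the seed and $u_0,\dots,u_j$.

Given these, each $u_i$ with $i>j$ is uniform on the unit sphere of the orthogonal complement of $u_0,\dots,u_j$. So for a query $z$ of that node, Markov's inequality gives
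$$\Pr\Big(|\langle u_i,z\rangle|>\frac\delta2\|z\|_+\Big)\le\frac4{\delta^2(d-j-1)}.$$
The same bound holds for the output, with $j$ equal to the largest final index $j^*$.

The numbers of queries, chain coordinates and possible orders do not depend on $d$. Hence for large $d$, with probability above $\frac12$, none of these events occurs for any chain coordinate and any order. In that case every deleted term has $|\langle e,U^\top z\rangle|\le\delta\|z\|_+/\sqrt2$, so it vanishes near the query. The true run then equals the truncated run for the order that is actually used.

If $j^*<(S-1)(n+1)$ for every order within the budget, Lemma 6 shows that the algorithm fails with probability above $\frac12$ for some $U$. A successful algorithm must therefore allow
$$j^*\ge(S-1)(n+1).$$
We now bound $j^*$ in three ways.

- No team holds $n+2$ consecutive edges, so the largest index grows by at most $n+1$ between global rounds. Hence $j^*\le(R_{\rm glob}+1)(n+1)$.
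- In the split version no device holds two consecutive edges, so the largest index grows by at most $1$ between team rounds. Hence $j^*\le R_{\rm team}+1$.
- A local step raises the largest index by at most $1$. Hence $j^*\le R_{\rm loc}$, which we use in the unsplit version.

Since $n+1\ge\sqrt\kappa$, we conclude that
$$R_{\rm glob}\ge S-2,\qquad R_{\rm team}\ge(S-1)\sqrt{\kappa_{\rm team}}-1,\qquad R_{\rm loc}\ge(S-1)\sqrt{\kappa_{\rm team}\kappa_{\rm dev}}.$$
Substituting the values of $S$ from Section D.3 proves Theorem 3. ∎
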